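\documentclass[onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\begin{document}

\title{On the Cost of Narrow Passages in Semi-Algebraic Path Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic Cell Decomposition alternates between checking a candidate path and sampling the cells that block all paths. We show that this alternation, applied to a learned algebraic model, gives a worst-case optimal planner. Fix the dimension $n\ge2$ and a bound on the complexity of the semi-algebraic free space, and let $a$ be the least area of a cut between free balls around the start and the goal. Using only a boolean collision checker for segments, and knowing neither $a$ nor the complexity bound, the planner solves every solvable query with $O(1+1/a)$ expected checks and real-number operations. Every planner needs $\Omega(1/a)$ checks on some such scenes, whereas roadmaps with uniform sampling and straight edges can need $\Omega(a^{-(n+1)/2})$ samples.
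\end{abstract}

\section{Introduction}
A sampling-based path planner sees the configuration space only through a collision checker. Its main difficulty is the narrow passage, which few samples hit. Probabilistic Cell Decomposition (PCD) \cite{l04} addresses this by sampling selectively. It keeps a model of the free space, checks a path whenever the model contains one, and otherwise samples the cells that the model considers occupied. Lingelbach \cite{l15} analyses its probabilistic completeness for semi-algebraic obstacles. That analysis does not say how many collision checks selective sampling can save.

The standard finite guarantees are stated in terms of the clearance $\varepsilon$ of a path. In dimension $n$, Probabilistic Roadmaps (PRM) succeed with about $\varepsilon^{-n}$ samples, up to a logarithmic factor \cite{kkl}, and this order is necessary for a sample set fixed in advance \cite{tsp}. Other guarantees use the volumes of visibility sets \cite{hlm}. Several methods concentrate samples near obstacles \cite{obprm,bridge}, recently with the help of a distance oracle \cite{livnat}. Salzman, Hemmer and Halperin \cite{shh} argue that the number of narrow directions of a passage should matter, and exploit this with a planner that has analytic access to the obstacles. Closest to our method are the work of Sung and Stone \cite{sung}, who alternate path and cut searches in a given roadmap, and that of Li and Dantam \cite{li}, who sample a learned separating surface. We know of no bound for these methods that matches a lower bound for all adaptive planners.

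In this paper we determine the worst-case cost of a narrow passage for semi-algebraic scenes of bounded complexity in fixed dimension. It is the reciprocal of the \emph{cross-section} $a$, the area of the smallest cut between the start and the goal.
\begin{itemize}
\item One planner solves all solvable queries of this kind in $O(1+1/a)$ expected steps. This counts both the collision checks and the planner's own computation in a real-number model (Proposition~\ref{P:main}). The passage may bend, branch and change shape, and walls may have zero thickness.
\item Every planner needs $\Omega(1/a)$ checks in the worst case, even if it may check whole paths (Proposition~\ref{P:lower}).
\item For a curved passage of width $\varepsilon$ in $j$ directions, our bound is $O(\varepsilon^{-j})$, while uniform PRM needs $\Omega(\varepsilon^{-(n+j)/2})$ samples (Proposition~\ref{P:prm}). Adaptive sampling thus removes the dimension from the exponent.
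\end{itemize}
The constant in the first result is very large, so the result concerns complexity rather than practice. Proposition~\ref{P:explicit} complements it with an explicit bound on checks alone, for a planner that is told a family containing the scene.

We borrow several ideas from learning theory: prediction by majority vote \cite{little}, votes of a few random consistent hypotheses \cite{bcgkt}, queries where a committee disagrees \cite{qbc}, cheap queries that reduce the number of expensive tests \cite{bghm}, and random perturbation of queries \cite{hrs}. Cuts in continuous domains go back to work such as \cite{strang}. The main geometric step here is Lemma~\ref{L:erosion}, which shows that the cross-section of a semi-algebraic set survives inflating the obstacles.

Section~\ref{S:alg} describes the planner and Section~\ref{S:time} proves its running time. Sections~\ref{S:lower} and \ref{S:explicit} contain the lower bounds and the explicit bound.

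\section{Path and Cut Sampling}\label{S:alg}
The planner differs from PCD in two respects. Its model is a majority vote of semi-algebraic sets that agree with the recorded answers. When the model has no path, it samples only a thin layer along the boundary of the model.

\subsection{Notation}
Let $\C=[0,1]^n$ with $n\ge2$. The free space $F=\C_{\rm free}$ is an open subset of $(0,1)^n$, and all other points of $\R^n$ collide. The start and the goal are $s,t\in F$. A set has \emph{complexity at most $b$} if it is a boolean combination of sign conditions on at most $b$ real polynomials of degree at most $b$.

We write $B(q,\tau)$ for an open Euclidean ball, $Y\oplus B_\tau$ for the open $\tau$-neighborhood of $Y$, $\mu$ for volume and $\mu^{n-1}$ for $(n-1)$-dimensional Hausdorff measure. For an open set $G$ let
$$\rho_G(q)=\dist(q,\R^n\setminus G),\qquad G_\tau=\{q:\rho_G(q)>\tau\},$$
and put $\rho=\rho_F$.

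A \emph{collision check} tells whether a closed segment lies in $F$. A \emph{step} is a collision check, an arithmetic operation or comparison on reals, or the drawing of a uniform random real. Real roots of a univariate polynomial can be found at a cost depending only on its degree.

The planner works in \emph{stages}. A stage has a resolution $r\le1/2$ and a \emph{setting} $(m,g,k,K)$ of positive integers with $k$ odd. It uses the quantities
$$\eta=r^{1/g},\quad N=\lceil\eta^{-3}\rceil,\quad \sigma=r^{n+2},\quad w=r^4\sigma^n,\quad\lambda=(Kr)^{1/(n-1)}.$$
To \emph{probe} $q$ is to check the $n$ segments $[q-re_i,q+re_i]$. If all are free, $q$ is \emph{passable}, and otherwise it is \emph{blocked}. The set $X$ of passable points satisfies $F_r\subseteq X\subseteq F$.

A \emph{hypothesis} $\theta$ consists of $m$ polynomials of degree at most $m$, whose $p=m\binom{n+m}{n}$ coefficients lie in $[-1,1]$, and a subset of $\{-,0,+\}^m$. It describes the set $X_\theta$ of points of $\C$ whose sign vector belongs to that subset. Let $\Pi$ be the uniform probability measure on the set $\Theta$ of hypotheses. A stage maintains a set $V\subseteq\Theta$. To \emph{record} a probe at $q$ is to remove from $V$ the hypotheses that differ from $X$ at $q$.

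\subsection{The Basic Algorithm}
Algorithm~\ref{A:stage} shows one stage. The stage gives up after $K/r$ steps, or if $\Pi(V)=0$.

\begin{algorithm}
\caption{One stage of the planner}\label{A:stage}
\begin{algorithmic}[1]
\STATE $V\gets\Theta$
\LOOP
\STATE $(M,D)\gets$ \texttt{drawModel}$(V)$
\IF{$D$ contains an open ball of radius $w$}
\STATE probe a uniform random point of such a ball and record it
\ELSIF{$s$ and $t$ lie in one component of $G_{nr}$}
\STATE \texttt{checkPath}
\ELSE
\STATE \texttt{sampleCut}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{LaTeXdescription}
\item[\texttt{drawModel}.] Draw $k+N$ independent hypotheses from $\Pi$ conditioned on $V$. The \emph{model} $M$ consists of the points that lie in a majority of the first $k$ sets $X_\theta$. Let $\hat f(q)$ be the fraction of the other $N$ sets that differ from $M$ at $q$. The \emph{disputed set} is $D=\{\hat f\ge2\eta\}$. The model also determines
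$$M^+=\big(M\cup B(s,2\lambda)\cup B(t,2\lambda)\big)\cap\C,\qquad H=M^+\oplus B_{2\sigma},\qquad G=M^+\oplus B_{4\sigma}.$$

\item[\texttt{checkPath}.] Compute a path from $s$ to $t$ in $G_{nr}$. Shift the grid $r\mathbb Z^n$ by a fresh uniform vector in $[0,r)^n$, and center a closed cube of side $r$ at each grid point. Follow the path to obtain a sequence of cubes that meet it, from one containing $s$ to one containing $t$, in which consecutive cubes share a facet. Probe their centers. If some center is blocked, record one such probe. Otherwise the Manhattan path through the centers is free. Check the two segments that join its ends to $s$ and $t$, return the whole path if they are free, and give up if they are not.

\item[\texttt{sampleCut}.] Repeat the following $\lceil1/r\rceil$ times. Choose a coordinate direction uniformly, and a uniform line in that direction through $[-1,2]^n$. For every endpoint $x$ of the intervals in which the line meets $H$, probe a uniform point of $B(x,\sigma)$. Record the first passable probe and end the call. If there is none, the call \emph{fails} and the stage gives up. All these probes lie outside $M^+$.
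\end{LaTeXdescription}

An iteration that calls \texttt{checkPath} or \texttt{sampleCut} is called a \emph{test}.

The full planner first checks the segment $[s,t]$ and returns it if it is free. Otherwise it runs one process for each setting, as in Levin's universal search \cite{levin}. The $i$-th setting in a fixed enumeration receives one out of every $2^i$ steps. Each process performs independent stages with $r=1/2,1/4,1/8,\dots$, and the planner stops when any process returns a path. Its only inputs are $n$, $s$ and $t$, and every path it returns has been verified.

\section{Expected Running Time}\label{S:time}
In this section we bound the running time by the following quantity.

\begin{definition}[Cross-section]
Let $S$ and $T$ be the closed balls around $s$ and $t$ with radii $\rho(s)/2$ and $\rho(t)/2$. A \emph{cut} is a Borel set $\Sigma\subseteq F$ that meets every path in $F$ from $S$ to $T$. The \emph{cross-section} $a$ of the query is the infimum of $\mu^{n-1}(\Sigma)$ over all cuts.
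\end{definition}

The balls are needed because a single point can be enclosed by a cut of arbitrarily small area.

\subsection{Challenges}
A surface of bounded area that separates $S$ from $T$ has a free part of area at least $a$. About $1/a$ samples on it should therefore find a free point. Three things stand between this observation and a planner.
\begin{LaTeXdescription}
\item[Small features.] A bend in a passage can have volume far below $a$, and a wall need not have any volume. Uniform samples miss both. Moreover, a path can be checked with $O(1/a)$ probes only if the resolution is of order $a$.
\item[Number of tests.] A model can absorb a free sample by opening a tiny pocket around it. Majority voting limits the number of such repairs to $O(\log(1/a))$, but we can afford only $O(1)$ tests.
\item[Computation.] A grid of spacing $a$ has $a^{-n}$ points. The planner can neither search this grid nor list the ways in which hypotheses label it.
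\end{LaTeXdescription}

\subsection{Notation}
The symbols $c_n$ and $C_n$ denote positive constants that depend only on $n$ and may change between occurrences. Constants in $O(\cdot)$ may depend on $n,b,m,g,k$, but not on $K$, $r$ or the scene. For an open set $G$ that contains $B(s,\lambda)$ and $B(t,\lambda)$, let
$$\capa(G)=\inf_u\int_G|\nabla u|,$$
where $u:G\to[0,1]$ is locally Lipschitz, equals $0$ on $B(s,\lambda)$ and equals $1$ on $B(t,\lambda)$. Such a $u$ is called \emph{admissible}.

We use the coarea formula and the Sobolev--Poincar\'e inequality \cite{eg}, together with three facts that hold in fixed dimension.
\begin{LaTeXdescription}
\item[(T1)] \cite{bpr,yc} A first-order formula of bounded size, applied to sets of bounded complexity and real parameters, defines a set of bounded complexity that can be computed in a bounded number of steps. In a bounded number of steps one can also decide whether two points lie in one component of such a set and, if so, join them by boundedly many arcs of bounded complexity, each monotone in every coordinate. For a fixed number of variables and a fixed degree, a sentence can be decided, and a witness found, in time polynomial in its length. Boundaries of semi-algebraic subsets of $\R^n$ have dimension less than $n$, and a semi-algebraic function is $C^2$ outside a set of dimension less than $n$.
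\item[(T2)] \cite{yc} If $Y\subseteq[-1,2]^n$ has bounded complexity and dimension at most $j$, then $\mu(Y\oplus B_\tau)=O(\tau^{n-j})$ for bounded $\tau$.
\item[(T3)] \cite{bg} If $P$ has degree at most $m$ and its largest coefficient has modulus $1$, then $\mu\{q\in\C:|P(q)|\le\tau\}=O(\tau^{1/m})$.
\end{LaTeXdescription}

\subsection{Outline}
We first show that inflating the obstacles by a small multiple of $a$ leaves a passage of comparable cross-section. It follows that \texttt{sampleCut} is likely to refute any model that has no path of clearance $nr$. We then show that $V$ keeps a measure of at least a fixed power of $r$. A test takes place only when the hypotheses in $V$ are nearly unanimous, so each refutation multiplies $\Pi(V)$ by a positive power of $r$. Hence there are only $O(1)$ tests, and the last one returns a path.

\subsection{Proof}
\begin{proposition}\label{P:main}
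For all $n\ge2$ and $b$ there is a constant $C(n,b)$ with the following property. If $F$ has complexity at most $b$ and contains a path from $s$ to $t$, then $a>0$, and the planner returns a collision-free path after an expected number of steps of at most
$$C(n,b)\,(1+1/a).$$
\end{proposition}

The first lemma gives $a>0$. It also shows that the bound is never worse than $O(\varepsilon^{-(n-1)})$.

\begin{lemma}\label{L:clear}
If $\rho\ge\varepsilon$ along some path from $s$ to $t$, then $a\ge c_n\varepsilon^{n-1}$.
\end{lemma}
\begin{IEEEproof}
Take a grid of closed cubes of side $\delta=\varepsilon/(4\sqrt n)$. The cubes that meet the path lie in $F$. Among them are distinct cubes $Q_0\subseteq S,\ Q_1,\dots,Q_z\subseteq T$ such that consecutive ones share a facet. Translate the Manhattan path through their centers by a uniform vector in $(-\delta/2,\delta/2)^n$. The result meets every cut $\Sigma$. By projection along the $i$-th edge, that edge meets $\Sigma$ with probability at most $\delta^{1-n}\mu^{n-1}(\Sigma\cap\operatorname{int}(Q_{i-1}\cup Q_i))$. A point lies in at most two of these interiors, so $1\le2\delta^{1-n}\mu^{n-1}(\Sigma)$. If $z=0$, every cut contains $Q_0$ and the claim is immediate.
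\end{IEEEproof}

For the rest of the section we may assume that $[s,t]$ is not free. Then $B(s,\rho(s))$ and $B(t,\rho(t))$ are disjoint. The spheres $\partial S$ and $\partial T$ are cuts, so
\begin{equation}\label{E:arho}
a\le C_n\min(\rho(s),\rho(t))^{n-1}\le C_n.
\end{equation}

\subsubsection*{The cross-section survives shrinking the two balls and inflating the obstacles}
\begin{lemma}\label{L:balls}
If $\lambda\le\min(\rho(s),\rho(t))$, then $\capa(F)\ge c_n\min(a,\lambda^{n-1})$.
\end{lemma}
\begin{IEEEproof}
Let $u$ be admissible with $\mathcal E=\int_F|\nabla u|<\infty$. Let $u_s$ be its mean on $B_s=B(s,\rho(s))$, and define $u_t$ and $B_t$ likewise. The Sobolev--Poincar\'e inequality gives
$$\|u-u_s\|_{L^{n/(n-1)}(B_s)}\le C_n\mathcal E,\qquad\text{and hence}\qquad\|u-u_s\|_{L^1(B_s)}\le C_n\rho(s)\mathcal E.$$
Since $u=0$ on $B(s,\lambda)$, the first estimate yields $u_s\le C_n\mathcal E\lambda^{1-n}$. Similarly, $1-u_t\le C_n\mathcal E\lambda^{1-n}$. So either $\mathcal E\ge c_n\lambda^{n-1}$, or $u_t-u_s\ge1/2$.

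In the second case choose $\chi_s$ with values in $[0,1]$, equal to $1$ on $S$ and $0$ outside $B_s$, with $|\nabla\chi_s|\le2/\rho(s)$. Choose $\chi_t$ likewise, and put
$$v=u-\chi_s(u-u_s)-\chi_t(u-u_t).$$
The second estimate gives $\int_F|\nabla v|\le C_n\mathcal E$. We have $v=u_s$ on $S$ and $v=u_t$ on $T$, so every intermediate level set is a cut. By the coarea formula, $\int_F|\nabla v|\ge a/2$.
\end{IEEEproof}

The next lemma will be applied both to the true free space and to the model.

\begin{lemma}\label{L:erosion}
Let $G\subseteq[-1,2]^n$ be any open semi-algebraic set, and let $\delta>0$ be such that $G_{12\delta}$ contains $B(s,\lambda)$ and $B(t,\lambda)$. Then
$$\capa(G)\le2^{n-1}\capa(G_\delta)+C\delta,$$
where $C$ depends only on $n$ and the complexity of $G$.
\end{lemma}
\begin{IEEEproof}
We push $G$ away from its boundary, and cut out the places where this cannot be done smoothly.

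Let $\Omega$ be the set of points of $G$ that have no neighborhood on which $\rho_G$ is $C^2$. By (T1) it has bounded complexity and dimension at most $n-1$. Hence $E=\Omega\cap\{\rho_G=R\}$ has dimension at most $n-2$ for all but finitely many $R$. Fix such an $R\in(2\delta,3\delta)$. By (T2),
\begin{equation}\label{E:tube}
\mu(E\oplus B_{3R})\le CR^2.
\end{equation}
The set $L=\{\rho_G=R\}\setminus E$ is a $C^2$ hypersurface with unit normal $\nu=\nabla\rho_G$. For $y\in L$, the unique nearest point outside $G$ is $y^*=y-R\nu(y)$. Define
$$\Psi(y,\tau)=y-\tau\nu(y),\qquad y\in L,\quad0\le\tau<R.$$
The ball of radius $R-\tau$ around $\Psi(y,\tau)$ lies in $B(y,R)$ and touches its boundary at $y^*$. Thus $\rho_G(\Psi(y,\tau))=R-\tau$, with unique nearest point $y^*$. In particular, $\Psi$ is injective.

We have $\rho_G(x)\le|x-y^*|$ with equality at $y$. So the eigenvalues $\kappa_i$ of the Hessian of $\rho_G$ on the tangent space of $L$ satisfy $\kappa_i\le1/R$. The derivative of $\Psi$ multiplies the corresponding eigenvectors by $1-\tau\kappa_i>0$, and therefore $\Psi$ is a local $C^1$ diffeomorphism. This includes $\tau=0$, where it extends locally to small negative $\tau$ with values in $\{\rho_G>R\}$. Consequently,
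$$U=\{\rho_G>R\}\cup\Psi(L\times[0,R))$$
is open.

Define $\varphi:U\to G_\delta$ to be the identity on $\{\rho_G>R\}$, and let $\varphi(\Psi(y,\tau))=\Psi(y,\tau/2)$. This map is injective and locally Lipschitz. For $\tau>0$ the singular values of its derivative are
$$\frac12\qquad\text{and}\qquad\frac{1-\tau\kappa_i/2}{1-\tau\kappa_i}\ge\frac12.$$
Hence $\|\varphi'\|\le2^{n-1}|\det\varphi'|$ outside $L$. If $u$ is admissible for $G_\delta$, a change of variables gives
\begin{equation}\label{E:pull}
\int_U|\nabla(u\circ\varphi)|\le2^{n-1}\int_{G_\delta}|\nabla u|.
\end{equation}

Every $x\in G\cap\partial U$ is within distance $R$ of $E$. Indeed, $x\notin U$, so $\rho_G(x)\le R$, and equality implies $x\in E$. Otherwise $x$ is a limit of points $\Psi(y_i,\tau_i)$. Along a subsequence, $y_i\to y$ with $\rho_G(y)=R$ and $|x-y|\le R$. If $y$ were in $L$, continuity would give $x=\Psi(y,R-\rho_G(x))\in U$. So $y\in E$.

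Let $\chi$ be a $(1/R)$-Lipschitz function with values in $[0,1]$ that vanishes on $E\oplus B_{2R}$ and equals $1$ outside $E\oplus B_{3R}$. Put $v=\chi\cdot(u\circ\varphi)$ on $U$ and $v=0$ on $G\setminus U$. Then $v$ vanishes near $G\cap\partial U$, so it is locally Lipschitz on $G$. On the two balls we have $\rho_G>4R$ and thus $v=u$. So $v$ is admissible for $G$. By \eqref{E:tube} and \eqref{E:pull},
$$\int_G|\nabla v|\le2^{n-1}\int_{G_\delta}|\nabla u|+CR,$$
which proves the lemma.
\end{IEEEproof}

\subsubsection*{One setting serves all scenes of a given complexity}
\begin{lemma}\label{L:cost}
There is an integer $e=e(n,m)\ge1$ such that lines 3--5 of the $i$-th iteration take $O((i+N)^e)$ steps. The rest of a test takes $O(1/r)$ steps.
\end{lemma}
\begin{IEEEproof}
The value of a polynomial at a recorded probe is linear in its coefficients. For each choice of sign vectors, $V$ is therefore, up to a null set, a union of cells of an arrangement of at most $im$ hyperplanes in $[-1,1]^p$. Since $p$ is fixed, we can triangulate these cells in polynomial time. We then sample by choosing a simplex in proportion to its volume and a uniform point in it. That $D$ contains a ball of radius $w$ is a sentence in $2n$ variables of length polynomial in $k+N$, so (T1) applies.

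The sets $M^+$, $H$, $G$ and $G_{nr}$ involve only $k$ hypotheses and have complexity $O(1)$. A line thus meets $H$ in $O(1)$ intervals, which are found in $O(1)$ steps. The path from (T1) consists of $O(1)$ monotone arcs. It crosses $O(1/r)$ cubes, and each next cube is found in $O(1)$ steps.
\end{IEEEproof}

We now fix the setting. By (T1) there is an $m=m(n,b)$ such that $X$ has complexity at most $m$ for every $r$. Put $g=3e+2$ and
$$\xi=r^2w^n,$$
which is a fixed power of $r$.

Write $X=X_{\theta^*}$, where the largest coefficient of each polynomial $P_i$ of $\theta^*$ has modulus $1$. This is achieved by scaling, after replacing any zero polynomial by $1$ and adjusting the sign vectors. Let $\Theta^*$ consist of the hypotheses that have the same set of sign vectors as $\theta^*$ and coefficients within $\xi^m$ of its coefficients. They all agree with $X$ outside
$$A=\{q\in\C:|P_i(q)|\le p\,\xi^m\text{ for some }i\}.$$
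By (T3), and for a suitable integer $\ell=\ell(n,m)$,
\begin{equation}\label{E:prior}
\mu(A)=O(\xi),\qquad\Pi(\Theta^*)\ge2^{-3^m}(\xi^m/2)^p\ge r^\ell.
\end{equation}
Put $J=2g\ell+1$, and choose an odd constant $k$ with $\eta^{k/2}\le\xi$. The constant $K\ge12n$ will be taken sufficiently large.

A stage with this setting is \emph{fine} if $r\le c_0a$, where $c_0=c_0(n,b)>0$ is chosen last. By \eqref{E:arho}, we can choose $c_0$ so that in a fine stage $r$ is below any prescribed constant, $Kr\le\min(1,a)$, and
\begin{equation}\label{E:fine}
12nr\le Kr\le\lambda\le\tfrac13\min(\rho(s),\rho(t)).
\end{equation}
In particular, $B(s,2\lambda)$ and $B(t,2\lambda)$ lie in $X$.

\subsubsection*{A model without a path is likely to be refuted on its boundary}
\begin{lemma}\label{L:cut}
If $K$ is large enough, then in a fine stage each call of \texttt{sampleCut} fails with probability at most $1/(8J)$, whatever happened before the call.
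\end{lemma}
\begin{IEEEproof}
By \eqref{E:fine}, Lemma~\ref{L:balls} applies, and so does Lemma~\ref{L:erosion} for $F$ with $\delta=r$. Since $\lambda^{n-1}=Kr\le a$, they give
\begin{equation}\label{E:true}
\capa(F_r)\ge(c_nK-O(1))\,r.
\end{equation}
The set $G$ of the algorithm contains the balls of radius $2\lambda$ around $s$ and $t$. So Lemma~\ref{L:erosion} also applies to $G$ with $\delta=nr$. As $s$ and $t$ lie in different components of $G_{nr}$, we have $\capa(G_{nr})=0$. Hence $G$ has an admissible function $u$ with $\int_G|\nabla u|=O(r)$.

Let $h(q)$ be the fraction of the volume of $B(q,\sigma)$ that lies in $H$. This function is Lipschitz, equals $1$ on $M^+$, and has compact support in $G$. The product $uh$, extended by zero, is therefore admissible for $F_r$. It follows that
\begin{equation}\label{E:model}
\capa(F_r)\le O(r)+\int_{F_r}|\nabla h|.
\end{equation}
Slice $B(q,\sigma)$ by the lines $l$ in direction $e_i$. Moving $q$ in this direction slides each chord along its line. Thus, almost everywhere,
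$$|\partial_ih(q)|\le\frac1{\mu(B(q,\sigma))}\int\#\{\text{endpoints of }H\cap l\text{ in }B(q,\sigma)\}\,dl.$$
The integral of the right side over $F_r$ is $3^{n-1}$ times the expected number of probes in $F_r$ produced by a random line in direction $e_i$. By \eqref{E:true} and \eqref{E:model}, one random line produces at least $(c_nK-O(1))r$ passable probes in expectation. It produces only $O(1)$ probes in all. For large $K$ it therefore produces a passable probe with probability at least $r\ln(8J)$. The $\lceil1/r\rceil$ lines are independent, and the claim follows.
\end{IEEEproof}

\subsubsection*{The model can be refuted only a bounded number of times}
Consider one iteration, and let $f(q)$ be the probability that a hypothesis drawn from $V$ differs from $M$ at $q$. Put
$$Y=A\cup\{f>1-\eta\}\cup\{|f-\hat f|>\eta\}\subseteq\C.$$

\begin{definition}[Unlucky iteration]
An iteration is \emph{unlucky} if it probes a point of $Y$, if it is a test and probes a point of $D$, or if it calls \texttt{checkPath} and probes a point outside $M^+$.
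\end{definition}

\begin{lemma}\label{L:luck}
In a fine stage, each iteration is unlucky with probability $O(r^2)$, conditionally on all earlier iterations.
\end{lemma}
\begin{IEEEproof}
Fix $q$. If $f(q)>1-\eta$, then a majority of the $k$ hypotheses gave $q$ a label whose probability is less than $\eta$. This has probability at most $2^k\eta^{k/2}=O(\xi)$. By Hoeffding's inequality, $|f(q)-\hat f(q)|>\eta$ has probability at most $2\exp(-2/\eta)=O(\xi)$. Integrating over $\C$ and using \eqref{E:prior}, we obtain $\mathbb E\,\mu(Y)=O(\xi)$.

Given the drawn hypotheses, a probe in line 5 is uniform in a ball of radius $w$. The probability of making such a probe in $Y$ is thus $O(\xi/w^n)=O(r^2)$.

In a test, $D$ contains no ball of radius $w$, so $D\subseteq\partial D\oplus B_w$. The boundary $\partial D$ is contained in the union of the boundaries of the $k+N$ drawn sets. By (T2) and $N=O(1/r)$, we have $\mu(D)=O(Nw)=O(r^3\sigma^n)$. Note also that $\xi\le r^3\sigma^n$.

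A call of \texttt{sampleCut} makes $O(1/r)$ probes, each uniform in a ball of radius $\sigma$. The probability that one lies in $Y\cup D$ is $O(r^2)$.

The probes of \texttt{checkPath} are within $\sqrt n\,r/2$ of $G_{nr}$, so they lie in $G$. Applying (T2) to $\partial M^+$ gives $\mu(G\setminus M^+)=O(\sigma)$. A uniformly shifted grid meets a set with probability at most its volume divided by $r^n$. It therefore meets $Y\cup D\cup(G\setminus M^+)$ with probability $O(\sigma/r^n)=O(r^2)$.
\end{IEEEproof}

\begin{lemma}\label{L:progress}
Run a fine stage without its limit on the number of steps. Within $\eta^{-2}$ iterations, of which at most $J$ are tests, either an iteration is unlucky, or a call of \texttt{sampleCut} fails, or a path is returned.
\end{lemma}
\begin{IEEEproof}
Until one of these events occurs, no probe lies in $A$. Hence $\Theta^*\subseteq V$ and $\Pi(V)\ge r^\ell$.

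A probe $q$ in line 5 lies in $D\setminus Y$, so $\eta\le f(q)\le1-\eta$. Either answer multiplies $\Pi(V)$ by at most $1-\eta$. There are thus at most $\ell\ln(1/r)/\eta$ such iterations.

The two end segments in \texttt{checkPath} are free by \eqref{E:fine}. So every test before the first of the three events records a probe $q$, and we claim that $M$ and $X$ differ at $q$. For \texttt{sampleCut}, $q$ is passable and lies outside $M$. For \texttt{checkPath}, $q$ is blocked and lies in $M^+$. It then lies in $M$, because the two added balls consist of passable points.

Only hypotheses that differ from $M$ at $q$ survive. Since $q\notin D\cup Y$, their share of $V$ is $f(q)<3\eta\le\eta^{1/2}$. After $J$ such tests we would have $\Pi(V)\le\eta^{J/2}<r^\ell$, which is impossible. Finally, $J+\ell\ln(1/r)/\eta\le\eta^{-2}$ for small $r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{P:main}]
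A path in the open set $F$ has positive clearance, so $a>0$ by Lemma~\ref{L:clear}. By Lemma~\ref{L:cost}, the iterations counted in Lemma~\ref{L:progress} take
$$O(\eta^{-2}\eta^{-3e})+J\cdot O(1/r)=O(1/r)$$
steps. Choose $K$ large enough for Lemma~\ref{L:cut} and larger than the constant in this bound. A fine stage can then give up only if one of its first $\eta^{-2}\le1/r$ iterations is unlucky, or one of its first $J$ calls of \texttt{sampleCut} fails. By Lemmas~\ref{L:cut} and \ref{L:luck}, this has probability at most $O(r)+1/8\le1/4$.

Let $r_0\ge c_0a/2$ be the resolution of the first fine stage. The stages up to and including it take at most $2K/r_0$ steps. The stage with resolution $2^{-i}r_0$ is reached with probability at most $4^{-i}$. The process with our setting therefore takes at most
$$\frac{2K}{r_0}+\sum_{i\ge1}4^{-i}\frac{2^iK}{r_0}\le\frac{6K}{c_0a}$$
steps in expectation. The setting depends only on $n$ and $b$, and hence so does its share of the planner's steps.
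\end{IEEEproof}

\section{Lower Bounds}\label{S:lower}
Both lower bounds use a wall with one tunnel. Write $q=(x,y)\in\R\times\R^{n-1}$, and let $o$ be the center of $(0,1)^{n-1}$. Take a nonempty open set $W\subseteq\R^{n-1}$ and a $1$-Lipschitz map $\zeta:[\frac13,\frac23]\to\R^{n-1}$ with $W+\zeta(x)\subseteq(0,1)^{n-1}$. Put
$$F=\{(x,y)\in(0,1)^n:\ x\notin[\tfrac13,\tfrac23]\ \text{ or }\ y\in W+\zeta(x)\},\qquad s=(\tfrac16,o),\qquad t=(\tfrac56,o).$$

\begin{lemma}\label{L:tunnel}
For this query, $c_n\mu^{n-1}(W)\le a\le\mu^{n-1}(W)$.
\end{lemma}
\begin{IEEEproof}
The slice at $x=1/2$ is a cut, which gives the upper bound. The balls $S$ and $T$ have radius $1/12$. Extend $\zeta$ by constants. Let $\alpha(x)$ equal $1$ on $[\frac13,\frac23]$, equal $1/(6\sqrt n)$ at $\frac16$ and $\frac56$, and be linear in between. For each $y\in W$,
$$x\mapsto\big(x,\ o+\alpha(x)(y+\zeta(x)-o)\big),\qquad\tfrac16\le x\le\tfrac56,$$
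is a free path from $S$ to $T$. The map $(x,y')\mapsto o+(y'-o)/\alpha(x)-\zeta(x)$ is $C_n$-Lipschitz on $[\frac16,\frac56]\times[0,1]^{n-1}$ and sends this path to $y$. The image of any cut therefore contains $W$.
\end{IEEEproof}

\begin{proposition}\label{P:lower}
Let $Z=z_2\cdots z_n$ be a product of positive integers. There are $Z$ scenes of complexity bounded in terms of $n$, each with a straight tunnel of widths $1/z_2,\dots,1/z_n$ and with $c_n/Z\le a\le1/Z$, such that every randomized planner that solves them all needs at least $(Z-1)/2$ expected checks on one of them. This holds even if a check accepts a whole path and reports its first colliding configuration.
\end{proposition}
\begin{IEEEproof}
Take $\zeta=0$, and let $W$ be a uniformly chosen open cell of the $z_2\times\dots\times z_n$ grid on $(0,1)^{n-1}$. Lemma~\ref{L:tunnel} gives the bounds on $a$.

Fix the planner's random choices and run it on the wall without a tunnel. Opening a tunnel changes the answer to a check only if the first colliding configuration lies in that tunnel. After $i$ checks, all but at most $i$ scenes have thus given the same answers. A path returned on the basis of these answers is free in at most one scene, as its first point in the wall must lie in the tunnel. The probability of success within $i$ checks is therefore at most $(i+1)/Z$. The expected number of checks is at least $\sum_{i=0}^{Z-1}(1-(i+1)/Z)=(Z-1)/2$.
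\end{IEEEproof}

\begin{proposition}\label{P:prm}
Let $1\le j\le n-1$. There are scenes indexed by $\varepsilon$, of complexity bounded in terms of $n$ and with $a=\Theta(\varepsilon^j)$, that have the following property. A roadmap with straight edges on $s$, $t$ and at most $c_n\varepsilon^{-(n+j)/2}$ independent uniform samples from $\C$ connects $s$ to $t$ with probability tending to $0$ as $\varepsilon\to0$.
\end{proposition}
\begin{IEEEproof}
Let $\psi(q)=q_n-\frac12-\frac1n\sum_{i<n}(q_i-\frac12)^2$. Define the tunnel by $|\psi(q)|<\varepsilon$ and $q_i<\varepsilon$ for $2\le i\le j$. Lemma~\ref{L:tunnel} applies with $\mu^{n-1}(W)=2\varepsilon^j$.

Consider a segment in the tunnel whose displacement in the first $n-1$ coordinates has length $d$. The value of $\psi$ at its midpoint differs from the mean of the values at its ends by $d^2/(4n)$. Hence $d<\delta:=\sqrt{8n\varepsilon}$. For $\delta<1/15$, a free segment that meets the slab $0.4\le q_1\le0.6$ therefore stays in the tunnel. A point of this slab thus sees a set of volume at most $v=2\varepsilon^j(2\delta)^{n-j}$.

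For small $\varepsilon$, a simple roadmap path from $s$ to $t$ must contain $h=\lfloor1/(10\delta)\rfloor$ consecutive samples in the slab. With $z\le1/(2v)$ samples, the expected number of such sequences is at most $z^hv^{h-1}\le2^{-h}/v$. This tends to $0$.
\end{IEEEproof}

For $j=1$, uniform roadmaps thus need $\Omega(a^{-(n+1)/2})$ samples on scenes that our planner solves in $O(1/a)$ steps.

\section{Explicit Constants}\label{S:explicit}
If only checks are counted, the same alternation has a short analysis that needs no algebraic assumption. As in \cite{l15}, we now treat the check of a whole path as a primitive. It reports a colliding edge if there is one.

Let $1/\delta$ be an integer, and consider the grid graph on $\delta\mathbb Z^n\cap\C$. Let $\mathcal F$ be a family of free spaces, each of which meets every axis-parallel line in at most $z$ intervals. Let $L$ be the number of distinct sets of free grid edges that they induce.

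\begin{proposition}\label{P:explicit}
Suppose that $F\in\mathcal F$, and that the planner is given $\mathcal F$, $\delta$ and compact convex sets $S'\ni s$ and $T'\ni t$ contained in $F'=F_{2\sqrt n\delta}$. Let $a'>0$ be the infimum of the areas of cuts between $S'$ and $T'$ in $F'$. With unlimited computation, a free path can be found using at most $1+\log_{3/2}L$ path checks and, in expectation, at most
$$\frac{6nz\log_{3/2}L}{a'}$$
checks of single edges.
\end{proposition}
\begin{IEEEproof}
Center a closed cube of side $\delta$ at each vertex. Call a vertex \emph{initial} if its cube meets $S'$ and \emph{final} if it meets $T'$. Such a vertex is joined to $s$ or $t$ by two free segments, and all its edges are free. Keep a list of the edge sets that agree with this fact and with all answers. Let $f(e)$ be the fraction of the list in which the edge $e$ is free.

For $\tau\in[\frac13,\frac23]$, the \emph{frontier} consists of the edges $e$ with $f(e)\le\tau$ that share a vertex $v$ with an edge $e'$ with $f(e')>\tau$. For a given pair $(v,e)$, the relevant values of $\tau$ have measure at most $\max_{e'\ni v}f(e')-f(e)$. This is at most the fraction of the list in which $e$ collides while some edge at $v$ is free. One scene has at most $2z$ such pairs on each of the at most $n\delta^{1-n}$ interior grid lines. So we can choose $\tau$ with a frontier of at most $6nz\delta^{1-n}$ edges.

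If the edges with $f>\tau$ join an initial vertex to a final one, check such a path. Otherwise check uniform random frontier edges until one is free. Unless a free path has been found, the list shrinks to at most $2/3$ of its length. It never becomes empty, so this happens at most $\log_{3/2}L$ times.

It remains to bound the sampling. Consider the vertices reachable from initial vertices by edges with $f>\tau$. Their cubes cover a neighborhood of $S'$ and miss $T'$. The boundary of this union therefore meets every path from $S'$ to $T'$, and each of its facets is crossed by a frontier edge. At least $a'\delta^{1-n}$ of these facets meet $F'$, and their edges are free. A free frontier edge is thus found after at most $6nz/a'$ checks in expectation.
\end{IEEEproof}

For example, let the obstacles be convex polytopes defined by $h$ linear inequalities in total. Then $z\le h+1$. Whether a given edge is free depends on the signs of $O(h^2)$ polynomials of degree at most two in the $(n+1)h$ coefficients. Since $y$ such polynomials in $d$ variables have at most $O(y)^d$ sign patterns \cite{bpr}, we get $\log L=O(n^2h\log(2h/\delta))$. The expected number of edge checks is then $O(n^3h^2\log(2h/\delta)/a')$, with an absolute constant.

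\section{Conclusion and Future Work}
For semi-algebraic scenes of bounded complexity in fixed dimension, passing a narrow passage of cross-section $a$ takes $\Theta(1/a)$ collision checks and steps in the worst case. The alternation of path checking and sampling of blocking regions that underlies PCD attains this bound once the model is algebraic. Uniform roadmaps do not attain it.

Our planner is not PCD, and our proof does not decide whether PCD remains complete when it stores the free samples from path checks, a question left open in \cite{l15}. The bound is also tight only in the worst case. By \eqref{E:arho}, a start or goal close to an obstacle makes $a$ small, and a cross-section weighted by the distance to $s$ and $t$ might describe such queries better. Finally, quantifier elimination and the enumeration of settings make the planner impractical. It remains to find out whether simple local models can reach the same rate.

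\end{document}
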